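# Analysis of Reference Bias in Cluster Ensemble Voting: A Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to combine multiple partitions is to re-label them against one member of the ensemble and take a plurality vote. A large ensemble is then expected to recover the true partition whenever its members are better than random. We determine how much better than random they must be. We use the independent noise model of Topchy, Law, Jain and Fred, with a fixed number $k$ of clusters and a growing number $n$ of objects. Let $\theta=(kp-1)/(k-1)$, where $p$ is the probability of a correct label. For clusters of equal size, with high probability, an infinite ensemble returns the true partition if $n\theta^3$ has a limit above $k-1$. If the limit is below $k-1$, it returns the reference, with all of its errors. For unequal clusters of sizes proportional to $n$, we find a separate threshold for each kind of error. When $n\theta^3$ has a positive limit below all the thresholds, ensembles of order $n$ beat chance and larger ones fall back to chance, although the mean partition of $n^2$ members is exactly correct. The cause is the influence of each object on its own re-labeling. Once this influence is removed, $n\theta^2\to\infty$ suffices for an infinite ensemble.

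## 1 Introduction

Voting is among the simplest consensus functions for cluster ensembles [4, 5]. Cluster labels are arbitrary, so each partition is first matched to a reference, often a member of the ensemble. Topchy et al. [11] analyzed this procedure when each partition is a noisy, randomly permuted copy of the truth, and concluded that it converges to the truth if the members are better than random. Later theory has concentrated on other consensus functions. B. Jain [7] proved a jury theorem for the mean partition when all members lie in a small ball containing the truth. Zhou, Dudeja and Amini [13] obtained optimal misclassification rates in the noise model of [11], using association matrices to avoid the matching.

To our knowledge, the limit of voting against a member has not been determined. The analysis in [11] treats the matching as independent of the label of any one object, and the wrong votes as equally likely. But an object is part of the table from which the matching is computed, so it slightly favors its own reference label. This effect is the same in every member and is not removed by averaging. We ask when the signal is strong enough to overcome it.

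A related bias is known in image alignment as "Einstein from noise": pure noise, aligned to a template and averaged, resembles the template [1]. Yin and Ling [12] showed, for Procrustes alignment with a fixed template of sufficient rank, that a weak signal changes this average only to second order. Our analysis shares that mechanism. Here, however, the template is drawn from the data and the average is rounded to a partition, and this produces a sharp threshold.

For clusters of sizes $n_1,\dots,n_k$ proportional to $n$, we show that an object of true cluster $c$ with wrong reference label $r$ is corrected by an infinite ensemble when

$$\theta^3\Big(n_c+\frac{n_r}{k-1}\Big)$$

has a limit above 1, and keeps the wrong label when the limit is below 1. We also show that the effect occurs at fixed $p$, where it prevents the separation of small clusters however large the data set is. We then treat finite ensembles, give a repair, and compare voting with the mean partition.

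We use the following notation. The true labels are $C_1,\dots,C_n\in\{1,\dots,k\}$, with $k\ge2$ fixed, and the ensemble has $N$ members. For $p\in[1/k,1]$ put

$$\theta=\frac{kp-1}{k-1},\qquad q_{bc}=\frac{1-\theta}{k}+\theta\,\mathbf 1\{b=c\}.$$

The matrix $H=I-\frac1k\mathbf 1\mathbf 1^T$ is $k\times k$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to 1. Except in section 2.2, $\theta$ may depend on $n$, and $n_c/n\to w_c>0$ for every $c$.

## 2 Consensus based on a reference partition

Section 2.1 separates a vote into a signal term and a bias term, and section 2.2 compares them in a simple case. Sections 2.3 and 2.4 establish the threshold. Section 2.5 considers finite ensembles, and section 2.6 removes the bias.

### 2.1 Partition generation and vote shares

As in [11], the members are independent copies of a labeling $Y$ with independent coordinates and $P(Y_i=b)=q_{bC_i}$. Each is observed after a random permutation of its labels. The first member is the reference $R$, and it votes for its own labels. For any other member $Y$, form the table

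$$W_{ab}=\#\{i:R_i=a,\ Y_i=b\}.$$

Let $\hat\sigma$ maximize $\sum_aW_{a\sigma(a)}$ over permutations $\sigma$, with ties broken uniformly at random. The member gives object $i$ the vote $\hat\sigma^{-1}(Y_i)$, and the consensus label is the plurality vote. The hidden permutation of $Y$ does not affect the law of these votes, and that of $R$ only renames the output. We therefore omit both.

We condition on $R$ unless the statement concerns the random reference. An object has *type* $(r,c)$ if $R_i=r$ and $C_i=c$, and $n_{rc}$ objects have this type. The *vote share* $V_{rc}(a)$ is the probability that a member gives such an object the vote $a$. As $N\to\infty$ with $n$ fixed, the consensus label converges almost surely to the maximizer of $V_{rc}$, if that is unique. We call the result the *limit consensus*.

Let $X_{rcb}$ count the objects of type $(r,c)$ with $Y_i=b$. These objects are exchangeable, so $n_{rc}V_{rc}(a)=E X_{rc\hat\sigma(a)}$. Hence

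$$V_{rc}(a)=\frac{1-\theta}{k}+\theta P(\hat\sigma(a)=c)+\Gamma_{rc}(a),\tag{1}$$

where

$$\Gamma_{rc}(a)=\frac1{n_{rc}}\sum_bE\big[\mathbf 1\{\hat\sigma(a)=b\}(X_{rcb}-n_{rc}q_{bc})\big].$$

The bias $\Gamma$ is the term neglected in [11]. By Cauchy–Schwarz, $|\Gamma_{rc}(a)|\le\sqrt{k/n_{rc}}$.

Put $\eta=\max_{r,c}|n_{rc}-n_cq_{rc}|/n$. For the random reference, Hoeffding's inequality gives

$$P(\eta>t)\le2k^2e^{-2nt^2}.\tag{2}$$

Since $EW_{ab}=\frac{1-\theta}{k}\sum_cn_{ac}+\theta n_{ab}$, there are numbers $\alpha_a,\alpha'_b$ such that

$$EW_{ab}=\alpha_a+\alpha'_b+\theta^2n_b\mathbf 1\{a=b\}+O(n\theta\eta).\tag{3}$$

Row and column constants do not affect the matching. In particular, $\sum_a(W_{aa}-W_{a\sigma(a)})$ is a sum of $n$ independent terms in $[-1,1]$ with mean

$$\theta^2\sum_{b:\,\sigma(b)\ne b}n_b+O(n\theta\eta).\tag{4}$$

### 2.2 Analysis of two small clusters

Fix $k\ge3$ and $\theta\in(0,1)$. Let clusters 1 and 2 have fixed sizes with total $m$, and let the others have sizes proportional to $n$. Write $\bar C_i,\bar R_i,\bar Y_i$ for the labels coded as $+1$ for label 1, $-1$ for label 2, and $0$ otherwise. Put

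$$T=\sum_j\bar R_j\bar C_j,\qquad \kappa=\theta+2(1-\theta)/k.$$

By (2) we may assume $\eta\to0$. By (4) and Hoeffding's inequality, $\hat\sigma$ fixes the labels $3,\dots,k$ except with probability $e^{-\Omega(n)}$. It then keeps or exchanges 1 and 2 according to the sign of $S=\sum_j\bar R_j\bar Y_j$, using a fair coin if $S=0$.

Fix an object $i$, with vote shares $V_i$. Let $J$ consist of $i$ and the two small clusters. The sum $B=\sum_{j\notin J}\bar R_j\bar Y_j$ has $\Theta(n)$ independent nontrivial terms, each equal to $\pm1$ with probability $(1-\theta)/k$ and to 0 otherwise. By the local limit theorem, $\rho=P(B=0)$ is of order $n^{-1/2}$, and $P(B=t)\sim\rho$ for each fixed integer $t$. Symmetry gives $E\,\mathrm{sgn}(B+t)=\rho\,(2t+o(1))$. Therefore

$$V_i(1)-V_i(2)=E[\bar Y_i\,\mathrm{sgn}\,S]+o(\rho)=2\rho\Big(E\Big[\bar Y_i\sum_{j\in J}\bar R_j\bar Y_j\Big]+o(1)\Big).\tag{5}$$

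So labels 1 and 2 each have share $\frac12P(Y_i\le2)+o(1)$, while a label $a\ge3$ has share $q_{aC_i}+o(1)$. An object in a large cluster gets its true label. An object in a small cluster gets 1 or 2, because $\kappa/2>(1-\theta)/k$. For such an object $E\bar Y_i^2=\kappa$, and $E\bar Y_j=\theta\bar C_j$ for all $j$. Substituting in (5) gives the following.

**Theorem 2.1.** *In this setting, w.h.p. the limit consensus labels the large clusters correctly, and gives each object $i$ of the small clusters label 1 or 2 according to the sign of*

$$\kappa\bar R_i+\theta^2\bar C_i\,(T-\bar R_i\bar C_i),$$

*whenever this is nonzero. In particular, all objects are labeled correctly if $\theta^2(T+1)>\kappa$. If $\theta^2(|T|+1)<\kappa$, every object of the small clusters with reference label 1 or 2 keeps that label, right or wrong.*

Over the random reference, $T$ has mean $\theta m$ and variance at most $m$. For small $\theta$, the change thus occurs near $m=\kappa/\theta^3$, which is 700 objects when $k=3$ and $p=0.4$. Enlarging the other clusters or the ensemble does not lower this limit.

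### 2.3 Matching under Gaussian noise

Let $Z$ be a $k\times k$ matrix of independent standard normal variables, and let $\sigma_D$ be the optimal matching of $Z+D$. Define

$$\Psi_{ac}(D)=P(\sigma_D(a)=c),\qquad A=E\max_\sigma\sum_aZ_{a\sigma(a)}>0.$$

By row and column symmetry, $E[\mathbf 1\{\sigma_0(a)=c\}Z_{rb}]$ depends only on whether $a=r$ and whether $c=b$. Its sums over $a$ and over $c$ vanish, so it is a multiple of $H_{ar}H_{cb}$. The terms with $(r,b)=(a,c)$ add up to $A$. Hence

$$E[\mathbf 1\{\sigma_0(a)=c\}Z_{rb}]=\frac{A}{(k-1)^2}H_{ar}H_{cb}.\tag{6}$$

Expanding the likelihood ratio $\exp(\langle D,Z\rangle-\|D\|^2/2)$ shows that $\Psi$ is smooth and that

$$\Psi_{ac}(D)=\frac1k+\frac{A}{(k-1)^2}(HDH)_{ac}+O(\|D\|^2).\tag{7}$$

For signals that are not small, we need to know that each cluster's most likely match is the correct one. This does not follow from symmetry when the clusters are unequal.

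**Lemma 2.2.** *If $D$ is diagonal with positive diagonal entries, then $\Psi_{cc}(D)>\Psi_{ac}(D)$ for all $a\ne c$.*

*Proof.* Raising $D_{cc}$ can only change the optimal matching to one that uses the entry $(c,c)$, and it does so with positive probability. It therefore suffices to prove the weak inequality when $D_{cc}=0$. Let $F$ be the optimal value of $Z+D$. Gaussian integration by parts gives

$$\Psi_{cc}-\Psi_{ac}=E[(Z_{cc}-Z_{ac})F].$$

Let $U$ and $U'$ be columns $a$ and $c$ of $Z+D$. In rows $a$ and $c$, let $U$ have the entries $\ell$ and $\ell+\delta$ in some order, with the larger in row $u$. Let $U'$ have the entries $\ell'$ and $\ell'+\delta'$, with the larger in row $v$. Condition on $\ell,\ell',\delta,\delta'$ and all other entries, and write $F_{uv}$ for the value of $F$. Then $u$ and $v$ are independent, $v$ is uniform on $\{a,c\}$, and $P(u=a)=(1+t)/2$ with $t=\tanh(D_{aa}\delta/2)\ge0$. Thus

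$$\Psi_{cc}-\Psi_{ac}=\tfrac14E[\delta'(F_{ac}-F_{ca}+F_{cc}-F_{aa})]+\tfrac14E[t\delta'(F_{ac}+F_{ca}-F_{aa}-F_{cc})].$$

Exchanging rows $a$ and $c$ within the other $k-2$ columns preserves their distribution, and exchanges $F_{ac}\leftrightarrow F_{ca}$ and $F_{aa}\leftrightarrow F_{cc}$. So the first expectation is zero. It remains to prove the deterministic inequality

$$F_{aa}+F_{cc}\le F_{ac}+F_{ca}.\tag{8}$$

For rows $x\ne y$, let $M_{xy}=M_{yx}$ be the optimal value after deleting these rows and the columns $U,U'$. For distinct rows $a,c,x,y$,

$$M_{ay}+M_{cx}\le\max\{M_{ac}+M_{xy},\ M_{ax}+M_{cy}\}.\tag{9}$$

This is a standard exchange property [9]. To see it, superpose the two matchings on the left. The alternating path starting at row $a$ ends at row $x$ or row $c$. Exchanging edges along it gives a feasible pair of matchings for one of the sums on the right.

Regard $\delta$ and $\delta'$ as bonuses added to a base matrix with optimal value $F_0$, so that every $F_{uv}\ge F_0$. Take optimal matchings $\sigma$ for configuration $aa$ and $\sigma'$ for configuration $cc$. Each collects at most one bonus, and keeps at least its value in whichever of the configurations $ac$, $ca$ offers that bonus. Hence (8) holds unless they collect the two bonuses of the same mixed configuration.

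By symmetry between the two columns, suppose that $\sigma$ gives $U$ to row $a$ and $\sigma'$ gives $U'$ to row $c$. Then $F_{ac}\ge\max\{F_{aa},F_{cc}\}$. Let $\sigma$ give $U'$ to row $y$, and let $\sigma'$ give $U$ to row $x$.

If $y=c$, then $F_{ac}\ge F_{aa}+\delta'$ and $F_{ca}\ge F_0\ge F_{cc}-\delta'$, which gives (8). The case $x=a$ is similar. Otherwise

$$F_{aa}+F_{cc}=(\ell+\delta)+(\ell'+\delta')+U_x+U'_y+M_{ay}+M_{cx}.$$

If $x\ne y$ and the first bound in (9) applies, this is at most $F_{ac}+F_0$, and (8) follows. In the remaining cases, including $x=y$, it is at most

$$(U_x+\ell'+\delta'+M_{ax})+(\ell+\delta+U'_y+M_{cy})\le2F_{ca}.$$

It is also at most $2F_{ac}$, and averaging the two bounds gives (8). ∎

### 2.4 Analysis of clusters of proportional sizes

From now on let

$$D=\frac{k\theta^2}{\sqrt n}\,\mathrm{diag}(n_1,\dots,n_k).$$

Call a sequence of references *typical* if $\eta=o(\max\{\theta,n^{-1/3}\})$. By (2), the random reference satisfies such a bound w.h.p. Our estimates hold along every typical sequence, and hence uniformly.

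**The signal.** Suppose $\theta,\eta\to0$. The matching depends only on $G=(k/\sqrt n)HWH$, which lies in the space of matrices with zero row and column sums. By (3), $EG=HDH+O(\sqrt n\,\theta\eta)$.

Each reference cluster has $(n/k)(1+O(\theta+\eta))$ objects, and the indicator vector of each $Y_i$ has covariance $H/k+O(\theta)$. So the covariance of $G$ on this space is the identity plus $O(\theta+\eta)$.

We use the Berry–Esseen theorem of Bentkus [2]. In fixed dimension, a sum of independent centered vectors with total covariance $I$ assigns to every convex set its standard Gaussian probability, up to a constant times the sum of the third absolute moments. Here that sum is $O(n^{-1/2})$. The event $\hat\sigma=\sigma$ lies between the interior and the closure of a convex cone. Comparing the approximating Gaussian with $H(Z+D)H$ in total variation, we obtain

$$P(\hat\sigma(a)=c)=\Psi_{ac}(D)+O(\theta+\eta+\sqrt n\,\theta\eta+n^{-1/2}).\tag{10}$$

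**The bias.** Suppose $n\theta^3\to\tau<\infty$ and the reference is typical. Then $EG\to0$ and $n_{rc}/n\to w_c/k$. Put

$$\xi_{rcb}=k(X_{rcb}-n_{rc}q_{bc})/\sqrt n.$$

The vectors $\xi_{rc\cdot}$ converge jointly in law to $\sqrt{w_c}\,Hg_{rc}$, where the $g_{rc}$ are independent standard normal vectors. Set $Z_{rb}=\sum_c\sqrt{w_c}\,g_{rcb}$. Jointly with $\xi$, the matrix $G$ converges to $HZH$. The limit has no ties almost surely, so $\hat\sigma$ converges to $\sigma_0$.

The $\xi$ are bounded in $L^2$, so expectations converge too. Since $E[\sqrt{w_c}\,g_{rcb}\mid Z]=w_cZ_{rb}$, Equation (6) gives

$$\sqrt n\,\Gamma_{rc}(a)=\frac{n}{kn_{rc}}E\xi_{rc\hat\sigma(a)}\longrightarrow EZ_{r\sigma_0(a)}=\frac{A}{k-1}H_{ar}.\tag{11}$$

**The comparison.** Keep the same assumptions, and insert (7), (10) and (11) into (1). After multiplication by $\theta$, the errors in (7) and (10) are $o(n^{-1/2})$. Moreover,

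$$k\,(H\,\mathrm{diag}(w)H)_{ac}=w_a(k\mathbf 1\{a=c\}-1)-w_c+1/k.$$

It follows that

$$V_{rc}(a)-V_{rc}(b)=\frac{A}{(k-1)\sqrt n}\big(s_{rc}(a)-s_{rc}(b)+o(1)\big),\tag{12}$$

where

$$s_{rc}(a)=\mathbf 1\{a=r\}+\frac{\tau w_a}{k-1}\big(k\mathbf 1\{a=c\}-1\big).$$

Labels other than $r$ and $c$ have nonpositive scores, and the largest score is positive. For $r\ne c$,

$$s_{rc}(c)-s_{rc}(r)=\frac{\tau}{\tau_{rc}}-1,\qquad\text{where}\quad \tau_{rc}=\Big(w_c+\frac{w_r}{k-1}\Big)^{-1}.$$

This determines the limit consensus for finite $\tau\ne\tau_{rc}$.

**Stronger signals.** Suppose now that $n\theta^2\to\infty$ and $\eta=o(\theta)$, and put $\mu=\theta^2\sqrt n$. We claim that, for $a\ne c$,

$$P(\hat\sigma(c)=c)-P(\hat\sigma(a)=c)\ \sim\ \Psi_{cc}(D)-\Psi_{ac}(D)\ \asymp\ \min\{1,\mu\}.\tag{13}$$

It suffices to check this along subsequences on which $\mu$ has a limit in $[0,\infty]$.

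If the limit is finite, the error in (10) is $o(\mu)$. The Gaussian difference is asymptotic to $A\mu/((k-1)\tau_{ac})$ when $\mu\to0$, by (7). It has a positive limit when $\mu$ does, by Lemma 2.2.

If $\mu\to\infty$, then (4) and Hoeffding's inequality give $P(\hat\sigma\ne\mathrm{id})\le k!\,e^{-\Omega(\mu^2)}$. Both differences then tend to 1. This proves (13).

Finally, let $n\theta^3\to\infty$. If $\theta\to0$, then $\Gamma=O(n^{-1/2})$, which is negligible beside $\theta\min\{1,\mu\}$. So (1) and (13) give

$$V_{rc}(c)-V_{rc}(a)\sim\theta\,(\Psi_{cc}(D)-\Psi_{ac}(D))>0.\tag{14}$$

Along a subsequence with $\theta$ bounded away from zero, we use instead $V_{rc}(c)-V_{rc}(a)\ge\theta-2P(\hat\sigma\ne\mathrm{id})>0$.

Write $\tau_-$ and $\tau_+$ for the smallest and largest of the $\tau_{rc}$, $r\ne c$. We have proved the main result.

**Theorem 2.3.** *Let $k$ be fixed, $n_c/n\to w_c>0$, and $n\theta^3\to\tau\in[0,\infty]$. W.h.p. the limit consensus gives label $c$ to every object of type $(c,c)$. To every object of type $(r,c)$ with $r\ne c$, it gives label $c$ if $\tau>\tau_{rc}$ and label $r$ if $\tau<\tau_{rc}$.*

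*In particular, w.h.p. it equals the true partition if $\tau>\tau_+$, differs from it if $\tau<\tau_+$, and equals the reference if $\tau<\tau_-$.*

The two smallest clusters determine $\tau_+$, and the two largest determine $\tau_-$. For equal clusters both thresholds equal $k-1$. For $k=2$ both equal 1, whatever the proportions.

The exponent has a simple meaning. One factor $\theta$ comes from the reference, a second from the member being matched to it, and a third from that member's label for the object. Their product is accumulated over order $n$ objects and competes with the single contribution of the object itself.

### 2.5 Ensembles of finite size

Suppose $\theta\to0$ and the reference is typical. For one member and one type $(r,c)$, let $f(a)=X_{rc\hat\sigma(a)}/n_{rc}$ be the fraction of objects receiving vote $a$. Then

$$Ef(a)=V_{rc}(a),\qquad E(f(a)-1/k)^2=O(\theta^2+1/n)=o(1).\tag{15}$$

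Given the counts $X$ and the matching, the votes are arranged uniformly at random within the type.

**Accuracy.** Let $\tau<\infty$, $N\to\infty$ and $N/n\to\nu<\infty$. Center the vote counts of one object at $N/k$ and divide by $\sqrt{N/k}$. By (12), they converge in law to $H(g+\beta s_{rc})$, where $g$ is standard normal and $\beta=A\sqrt{k\nu}/(k-1)$.

Two objects of the same type receive votes $a$ and $b$ from one member with probability $Ef(a)f(b)+O(1/n)=k^{-2}+o(1)$. Their limiting count vectors are therefore independent. By Chebyshev's inequality, the fraction of the type with consensus label $a$ converges in probability to

$$P\big(a\text{ maximizes }g_b+\beta s_{rc}(b)\text{ over }b\big).\tag{16}$$

For $\beta=0$, this is $1/k$. For $\beta>0$ and $\tau=0$, its average over $r$ is $1/k$. A positive $\tau$ raises the score of $c$ and lowers the others, so the average for $a=c$ then exceeds $1/k$.

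If instead $N/n\to\infty$ and $\tau<\tau_-$, then (12) and Chebyshev's inequality show that all but $o(n)$ objects keep their reference labels. Define *accuracy* as the fraction of correct labels under the best matching to the truth. The reference has accuracy $1/k+o(1)$, so we obtain the following.

**Theorem 2.4.** *Let $n\theta^3\to\tau\in(0,\tau_-)$, $N\to\infty$ and $N/n\to\nu$. The accuracy of the consensus converges in probability to a limit that exceeds $1/k$ if $0<\nu<\infty$, and equals $1/k$ if $\nu=0$ or $\nu=\infty$.*

For $k=2$ we have $A=\sqrt{2/\pi}$, and (16) gives the accuracy

$$\tfrac12\Phi\big(z(\tau+1)\big)+\tfrac12\Phi\big(z(\tau-1)\big),\qquad z=\sqrt{2\nu/\pi},$$

where $\Phi$ is the normal distribution function. Differentiation shows that the best ensemble size is $\nu=\frac{\pi}{2\tau}\operatorname{artanh}\tau$. For $\tau=1/2$, the accuracy rises to about 62% at $N\approx1.73\,n$ and then decays to 50%.

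**Exact recovery.** Let $\theta\to0$ and $\tau>\tau_+$. By (12) and (14), the smallest margin $V_{rc}(c)-V_{rc}(a)$, $a\ne c$, is asymptotic to

$$\Delta=\begin{cases}\dfrac{A(\tau/\tau_+-1)}{(k-1)\sqrt n},&\tau<\infty,\\[2ex] \theta\min_{a\ne c}\big(\Psi_{cc}(D)-\Psi_{ac}(D)\big),&\tau=\infty.\end{cases}$$

Put $N^*=4\log n/(k\Delta^2)$. The difference of two vote indicators has variance $2/k+o(1)$. For $N\ge N^*$, Bernstein's inequality bounds the error probability of each object by $\exp(-(1-o(1))kN\Delta^2/4)$. A union bound gives exact recovery when $\liminf N/N^*>1$.

Conversely, let $N/N^*\to\lambda\in(0,1)$. Take a type and distinct labels $a,b$ with $V_{rc}(b)-V_{rc}(a)\le(1+o(1))\Delta$. We show that w.h.p. some object of this type has more votes for $a$ than for $b$.

Condition on the counts and matchings of all members. Let $S_i$ be the votes for $a$ minus the votes for $b$ that object $i$ receives from members other than the reference. It is a sum of independent bounded variables. By (15), its conditional mean is at least $-(1+o(1))N\Delta-o_P(\sqrt N)$, and its conditional variance is $(2/k+o_P(1))N$.

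Kolmogorov's lower bound [10] states that a sum of independent, centered, uniformly bounded variables with variance $s^2$ exceeds $xs$ with probability at least $e^{-(1+o(1))x^2/2}$, provided $x\to\infty$ and $x/s\to0$. Since $N/\log n\to\infty$, it applies and gives a conditional probability of at least $n^{-\lambda-o_P(1)}$ for $S_i>1$.

Random permutations of a fixed vector are negatively associated, and this property is preserved by independent unions and by increasing functions of disjoint sets of coordinates [8]. So the events $S_i>1$ are conditionally pairwise negatively correlated. Their expected number diverges, and Chebyshev's inequality shows that one of them occurs w.h.p.

Apply this to a type $(r,c)$ and label $a$ attaining the smallest margin, with $b=c$. Apply it again to the same type with $a=c$ and each $b\ne c$. No label is then shared by all objects of cluster $c$.

**Theorem 2.5.** *Let $\theta\to0$ and $n\theta^3\to\tau\in(\tau_+,\infty]$. The consensus equals the true partition w.h.p. if $\liminf N/N^*>1$. It differs from the true partition w.h.p. if $N/N^*\to\lambda\in(0,1)$.*

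Thus $N^*$ has order $n\log n$ for finite $\tau$, and order $\log n/(n\theta^6)$ for $n^{-1/3}\ll\theta\ll n^{-1/4}$. For $\theta\gg n^{-1/4}$ the margin is asymptotic to $\theta$, as it would be with known label permutations.

### 2.6 Voting without self-influence

The bias can be removed by the familiar leave-one-out device, used for example in community detection [6]. To obtain a member's vote on object $i$, compute its matching $\hat\sigma^{-i}$ from the other $n-1$ objects. Only $k^2$ different tables can arise, so each member requires at most $k^2$ runs of the Hungarian algorithm.

Now $\hat\sigma^{-i}$ is independent of $Y_i$, and the vote share of label $a$ is exactly

$$\frac{1-\theta}{k}+\theta P(\hat\sigma^{-i}(a)=C_i).$$

If $n\theta^2\to\infty$, then (2) allows us to assume $\eta=o(\theta)$. Deleting one object changes $\eta$ by $O(1/n)$, so (13) applies to the remaining objects.

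**Theorem 2.6.** *If $n\theta^2\to\infty$, the limit consensus with leave-one-out matching equals the true partition w.h.p.*

## 3 Comparison with the mean partition

Voting is presented in [11] as an instance of the mean partition, and alternating between matching and averaging is a standard way to compute such means [4]. We show that the two can give entirely different answers on the same ensemble.

### 3.1 Definitions

On partitions with at most $k$ clusters, use the metric

$$d(Q,Q')=\min_\sigma\#\{i:\sigma(Q_i)\ne Q'_i\}.$$

A *population mean* minimizes $Ed(Q,Y)$ over $Q$. A *sample mean* minimizes the sum of the distances to the members. *Iterated voting* starts from a member and repeatedly uses the current consensus as the reference. Matching ties are resolved once for each reference and member.

### 3.2 Analysis of the mean partition

Suppose $n\theta^2/\log n\to\infty$, and put $w_*=\min_cn_c/n$. Label $Q$ so that it differs from $C$ in $h=d(Q,C)\ge1$ places. Let $L_\sigma=\#\{i:\sigma(Q_i)=Y_i\}$, so that $d(Q,Y)=n-\max_\sigma L_\sigma$. Put $L^*=n(1-\theta)/k+\theta n$. Then

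$$n-Ed(C,Y)\ge L^*,\qquad \max_\sigma EL_\sigma=EL_{\rm id}=L^*-\theta h.$$

If $h\ge w_*n/2$, the sub-Gaussian maximal inequality gives $E\max_\sigma L_\sigma\le EL_{\rm id}+\sqrt{(n/2)\log k!}$.

If $h<w_*n/2$, every $\sigma\ne\mathrm{id}$ has $E(L_{\rm id}-L_\sigma)\ge\theta(2w_*n-2h)\ge\theta w_*n$. Hoeffding's inequality then gives $E\max_\sigma L_\sigma\le EL_{\rm id}+n\,k!\,e^{-\theta^2w_*^2n/2}$.

In both cases the extra term is at most $\theta h/2$ for large $n$. Hence

$$Ed(Q,Y)-Ed(C,Y)\ge\theta h/2.$$

Since $|d(Q,Y)-d(C,Y)|\le h$, the sample ranks $Q$ at least as well as $C$ with probability at most $e^{-N\theta^2/8}$. A union bound over at most $k^n$ partitions finishes the argument when $N\theta^2/n\to\infty$.

The mean partition also has a limit, in line with the known inconsistency of means in quotient spaces [3]. Suppose $n\theta^2\to0$, and let the cluster proportions of $Q$ tend to $v$. The central limit theorem and uniform integrability give

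$$n-Ed(Q,Y)=\frac nk+\sqrt{\frac nk}\,\big(\Lambda(v)+o(1)\big),\qquad \Lambda(v)=E\max_\sigma\sum_a\sqrt{v_a}\,Z_{a\sigma(a)}.$$

Let $\gamma_j$ be the expected maximum of $j$ independent standard normal variables. Then $\Lambda(1,0,\dots,0)=\gamma_k$. Choosing the column of the first row greedily gives

$$\Lambda(1-\epsilon,\epsilon,0,\dots,0)\ge\sqrt{1-\epsilon}\,\gamma_k+\sqrt\epsilon\,\gamma_{k-1}.$$

For $k\ge3$ and small $\epsilon$, this exceeds $\gamma_k$. By continuity, $w$ does not maximize $\Lambda$ when one of its entries is close enough to 1.

**Theorem 3.1.** *If $n\theta^2/\log n\to\infty$, then $C$ is the unique population mean for large $n$. If also $N\theta^2/n\to\infty$, it is w.h.p. the unique sample mean.*

*For each $k\ge3$ there is an $\epsilon_k>0$ such that, if $\max_cw_c>1-\epsilon_k$ and $n\theta^2\to0$, then $C$ is not a population mean for large $n$.*

### 3.3 Analysis of iterated voting

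One might hope to avoid the bias by iterating, or by choosing a good reference such as the medoid. Suppose $\tau<\tau_-$, $N/(n\log n)\to\infty$ and $\log N=o(n^{1/3})$.

Choose $\epsilon_n\to0$ with $\log N=o(\epsilon_n^2n^{1/3})$. By (2) and a union bound, w.h.p. every member has $\eta\le\epsilon_nn^{-1/3}$ when used as the reference.

For any such reference, (12) shows that each object's reference label leads all other labels by a share of order $n^{-1/2}$. Given this reference, the other members vote independently. By Hoeffding's inequality, a given object fails to retain its label with probability at most $ke^{-\Omega(N/n)}$. Summing over objects and references gives $Nnk\,e^{-\Omega(N/n)}\to0$.

**Theorem 3.2.** *Let $n\theta^3\to\tau<\tau_-$, $N/(n\log n)\to\infty$ and $\log N=o(n^{1/3})$. W.h.p., simultaneously for all members, voting with that member as reference returns that member exactly. Hence iterated voting from any member has accuracy $1/k+o(1)$.*

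For $0<\tau<\tau_-$ and $N=n^2$, Theorems 3.1 and 3.2 both apply. The sample mean is then exactly the truth, while every member of the ensemble is a fixed point of voting with chance-level accuracy.

## 4 Conclusion

We have determined when voting against a member of the ensemble converges to the true partition, under independent label noise with a fixed number of clusters. Being better than random is not sufficient. For clusters of sizes proportional to $n$, the advantage must be of order at least $n^{-1/3}$, with an explicit constant. When it is below all the thresholds, a large ensemble reproduces its reference. Leave-one-out matching succeeds whenever $n\theta^2\to\infty$, and the population mean succeeds under a condition stronger by a logarithmic factor.

We have not treated the critical values $\tau=\tau_{rc}$, a growing number of clusters, or iterated voting when $\tau_-<\tau<\tau_+$.
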